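# Reward-Weighted Regression Converges Because Probabilities Cannot Exceed One

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-Weighted Regression (RWR) is a Reinforcement Learning algorithm that repeatedly refits a policy to its own actions, weighted by their returns. Štrupl et al. showed that exact RWR reaches a global optimum on compact state and action spaces. Their proof first establishes convergence of the policies and then deduces optimality of the values. In this paper, we give a much shorter proof that runs in the opposite direction. If an action were better than the limiting state value, the probability of a neighbourhood of that action would grow geometrically, which is impossible. Optimality of the values and convergence of the policies then follow from one inequality. The initial policy needs only full support. For finite state and action spaces, we also obtain the exact linear rate.

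## 1 Introduction

Reinforcement learning (RL) studies agents that improve their behaviour from rewards. Reward-Weighted Regression (RWR) turns this task into a sequence of weighted maximum-likelihood problems (Dayan and Hinton 1997; Peters and Schaal 2007). It is an expectation-maximization method, so one expects monotonic improvement. Improvement alone, however, leaves open whether the limit is optimal.

Štrupl et al. (2022, Theorem 5.1) proved that it is, for compact state and action spaces without function approximation. Most of their work goes into locating the limit of the policies before anything is known about optimality. This takes uniform convergence of the action values, estimates on ratios of policy densities between two level sets, and a Portmanteau theorem on a metrized quotient space. Brun and Sun (2026) recently gave a shorter proof of value convergence, but for finite spaces only.

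In this work, we prove the full theorem without locating the limit of the policies first. We bound the limiting values by a growth argument familiar from selection dynamics, and the policies then follow from the values. The only limit theorem for integrals that we need is monotone convergence, and we assume no result from either paper.

Section 2 fixes the setting; Section 3 recalls the update; Section 4 reproves monotonic improvement; **Section 5 proves global convergence in the compact setting and gives the exact rate in the finite setting**; Section 6 shows why support and continuity matter; Section 7 compares the proof with earlier ones and credits its ingredients; and Section 8 concludes.

## 2 Background

We use the Markov Decision Process (MDP) of Štrupl et al. (2022). The state space $\mathcal S\subset\mathbb R^{n_S}$ and the action space $\mathcal A\subset\mathbb R^{n_A}$ are compact and carry the subspace topology. The reward $R:\mathcal S\times\mathcal A\to(0,\infty)$ is continuous, the transition kernel $p_T(\mathrm ds'|s,a)$ is continuous in $(s,a)$ in total variation, and $\gamma\in(0,1)$.

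A policy is a probability kernel $\pi(\mathrm da|s)$, evaluated on Borel sets of actions. Measurability in $s$ may refer to the Borel $\sigma$-algebra or to its completion under a reference measure dominating $p_T$; the proof is the same. For bounded measurable $V$ and continuous $Q$, put

$$
(WV)(s,a):=R(s,a)+\gamma\int_{\mathcal S}V(s')\,p_T(\mathrm ds'|s,a),
\qquad
(\pi Q)(s):=\int_{\mathcal A}Q(s,a)\,\pi(\mathrm da|s).
$$

The assumptions on $R$ and $p_T$ make $WV$ continuous.

The value functions $V^\pi$ and $Q^\pi$ are the expected discounted returns of $\pi$ from a state and from a state-action pair. They lie between $\min R>0$ and $\max R/(1-\gamma)$. Conditioning on the first step gives

$$
Q^\pi=WV^\pi,\qquad V^\pi=\pi Q^\pi .
$$

Bellman's optimality operator $TQ:=W(\max_aQ(\cdot,a))$ is a $\gamma$-contraction on $C(\mathcal S\times\mathcal A)$. Its unique fixed point is the optimal action-value function $Q^*$, and $V^*:=\max_aQ^*(\cdot,a)$. A policy $\pi$ is optimal if $Q^\pi=Q^*$.

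We need one textbook fact (see Puterman 2014). All inequalities between functions are pointwise.

**Lemma 2.1** (comparison). *Let $\pi$ be a policy and let $V$ be bounded and measurable. If $\pi WV\ge V$, then $V^\pi\ge V$. If $\pi WV\le V$, then $V^\pi\le V$.*

*Proof.* In the first case, let $d:=\inf(V^\pi-V)$, which is finite. Then $V^\pi-V\ge\pi(WV^\pi-WV)\ge\gamma d$. Hence $d\ge\gamma d$, so $d\ge0$. In the second case, apply the same argument to $V-V^\pi$. ∎

## 3 Reward-Weighted Regression

At a state $s$, exact RWR chooses the next policy density to maximize $\mathbb E_{a\sim\pi_n(\cdot|s)}[Q^{\pi_n}(s,a)\log\pi(a|s)]$. By Gibbs' inequality, the maximizer is $\pi_n$ reweighted by $Q^{\pi_n}$ and normalized. With $Q_n:=Q^{\pi_n}$ and $V_n:=V^{\pi_n}$, this is

$$
\pi_{n+1}(\mathrm da|s)=\frac{Q_n(s,a)}{V_n(s)}\,\pi_n(\mathrm da|s).
\tag{1}
$$

The convergence theorem is a statement about the sequence (1), so we take (1) as the definition. It yields a policy whether or not $\pi_n$ has a density, because $V_n=\pi_nQ_n>0$.

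A policy has *full support* if, at every state, it gives positive probability to every nonempty open subset of $\mathcal A$. The multiplier in (1) is positive, so if $\pi_0$ has full support then so does every $\pi_n$.

Štrupl et al. assume that $\pi_0$ has a positive density, continuous in the action, with respect to a measure $\mu_A$ that is positive on nonempty open sets. Such a policy has full support, which is all we use. Our measure $\pi_n(\cdot|s)$ is their $\pi_n(\cdot|s)\cdot\mu_A$.

## 4 Monotonic Improvement Theorem

This step is the variance argument of Štrupl et al. (2022, Theorem 4.1).

**Theorem 4.1.** *For all $n\ge0$, we have $V_{n+1}\ge V_n$ and $Q_{n+1}\ge Q_n$.*

*Proof.* By (1) and the nonnegativity of variance,

$$
\pi_{n+1}WV_n=\pi_{n+1}Q_n=\frac{\pi_n(Q_n^2)}{V_n}\ge\frac{(\pi_nQ_n)^2}{V_n}=V_n .
$$

Lemma 2.1 gives $V_{n+1}\ge V_n$, and applying $W$ gives $Q_{n+1}\ge Q_n$. ∎

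## 5 Convergence Results

### 5.1 Weak convergence relative to a set

A state may have several optimal actions, and the theorem does not distinguish between them. Štrupl et al. express this with the following notion.

**Definition 1.** Let $F\subset\mathcal A$ be compact, and let $\nu:\mathcal A\to\mathcal A/F$ be the quotient map that collapses $F$ to a point. For probability measures on $\mathcal A$, write $P_n\to^{w(F)}P$ if their images under $\nu$ converge weakly. That is,

$$
\int h\circ\nu\;\mathrm dP_n\to\int h\circ\nu\;\mathrm dP
\qquad\text{for every bounded continuous }h:\mathcal A/F\to\mathbb R .
$$

Each $h\circ\nu$ is continuous on $\mathcal A$ and constant on $F$. We need nothing else about the quotient.

### 5.2 Main results

By Theorem 4.1, the bounded sequences $V_n$ and $Q_n$ increase pointwise to limits $V_L$ and $Q_L$. Monotone convergence in $Q_n=WV_n$ gives

$$
Q_L=WV_L ,
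\tag{2}
$$

so $Q_L$ is continuous. Let $M(s):=\arg\max_aQ_L(s,a)$, a nonempty compact set. Let $\Pi_L$ be the set of greedy policies, meaning those with $\pi(M(s)|s)=1$ for all $s$. It is standard that $\Pi_L\neq\emptyset$, and Appendix A gives a short proof.

The convergence proof has two steps:

1. Lemma 5.1 shows that no action beats $V_L$.
2. Theorem 5.1 integrates the resulting nonnegative gap against $\pi_n$.

**Lemma 5.1.** *If $\pi_0$ has full support, then $Q_L(s,a)\le V_L(s)$ for all $s$ and $a$.*

*Proof.* Suppose this fails at a state $s$. Then, for some $m$ and some $c>1$, the set

$$
U:=\{a\in\mathcal A: Q_m(s,a)>c\,V_L(s)\}
$$

is nonempty. It is open because $Q_m$ is continuous, so $\pi_m(U|s)>0$. For all $n\ge m$ and $a\in U$, monotonicity gives $Q_n(s,a)/V_n(s)\ge Q_m(s,a)/V_L(s)>c$. By (1),

$$
1\ge\pi_n(U|s)\ge c^{\,n-m}\,\pi_m(U|s)\to\infty,
$$

a contradiction. ∎

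**Theorem 5.1.** *Let $\pi_0$ have full support and let $\pi_n$ be generated by (1). Then:*

1. *The limits are optimal: $V_n\nearrow V_L=V^*$ and $Q_n\nearrow Q_L=Q^*$.*
2. *Every $\pi_L\in\Pi_L$ is an optimal policy, and $V^{\pi_L}\ge V^\pi$ for every policy $\pi$.*
3. *For every $\pi_L\in\Pi_L$ and every $s\in\mathcal S$, we have $\pi_n(\cdot|s)\to^{w(M(s))}\pi_L(\cdot|s)$.*

*Proof.* Fix $s$ and put $g(a):=V_L(s)-Q_L(s,a)$. This function is continuous, and it is nonnegative by Lemma 5.1. Since $\pi_nQ_L\ge\pi_nQ_n=V_n$,

$$
0\le\int_{\mathcal A}g(a)\,\pi_n(\mathrm da|s)\le V_L(s)-V_n(s)\to0 .
\tag{3}
$$

**1.** By (3), $\min g=0$. Thus $V_L(s)=\max_aQ_L(s,a)$ and $M(s)=\{g=0\}$. As $s$ was arbitrary, (2) now reads $Q_L=TQ_L$. Hence $Q_L=Q^*$ and $V_L=V^*$.

**2.** Every policy satisfies $\pi WV_L=\pi Q_L\le V_L$, with equality for $\pi_L$. Lemma 2.1 gives $V^\pi\le V_L=V^{\pi_L}$. Therefore $Q^{\pi_L}=WV_L=Q^*$.

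**3.** Let $f$ be continuous on $\mathcal A$ and equal to a constant $f_0$ on $M(s)$, so that $\int f\,\mathrm d\pi_L(\cdot|s)=f_0$. Fix $\epsilon>0$. On the compact set $\{|f-f_0|\ge\epsilon\}$ we have $g>0$, so the continuous function $|f-f_0|/g$ is bounded there by some $C\ge0$. Hence $|f-f_0|\le\epsilon+Cg$ on all of $\mathcal A$. By (3),

$$
\Bigl|\int_{\mathcal A}f(a)\,\pi_n(\mathrm da|s)-f_0\Bigr|\le\epsilon+C\bigl(V_L(s)-V_n(s)\bigr).
$$

Let $n\to\infty$ and then $\epsilon\to0$. Taking $f=h\circ\nu$ verifies Definition 1. ∎

This is Theorem 5.1 of Štrupl et al. (2022), with a weaker assumption on $\pi_0$. Their rate for finite spaces also follows, in a sharp form.

**Corollary 1.** *Let $\mathcal S$ and $\mathcal A$ be finite and let $\pi_0$ have full support. If $M(s)=\mathcal A$ for all $s$, then $V_n=V^*$ for all $n$. Otherwise,*

$$
\|V^*-V_n\|_\infty=\Theta(\lambda^n),
\qquad
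\lambda:=\max_{(s,a):\,a\notin M(s)}\frac{Q^*(s,a)}{V^*(s)}\in(0,1).
$$

The proof is in Appendix B. The bound of Štrupl et al. is $O(\alpha^n)$ with $\alpha=2\lambda/(0.9+1.1\lambda)$, which is strictly larger than $\lambda$.

## 6 Demonstration of the Role of the Assumptions

Lemma 5.1 uses continuity to make $U$ open and full support to give it positive probability. Neither can simply be dropped. Take one state and $\mathcal A=[0,1]$, and consider two cases.

- Let $R(a)=\max\{1,2a\}$, with $\pi_0$ uniform on $[0,\tfrac12]$. Only full support fails.
- Let $R(a)=1$ for $a<1$ and $R(1)=2$, with $\pi_0$ uniform on $[0,1]$. Only continuity fails.

In both cases $Q_0=V_0=1/(1-\gamma)$ holds $\pi_0$-almost surely. The update (1) therefore never changes the policy, although the optimal value is $2/(1-\gamma)$.

## 7 Related Work

RWR was introduced by Peters and Schaal (2007), building on Dayan and Hinton (1997). The convergence theorem, its setting, Definition 1 and the argument of Section 4 are due to Štrupl et al. (2022). Their proof and ours separate once the monotone limits have been defined.

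| Task | Štrupl et al. (2022) | This paper |
|---|---|---|
| $Q_L=WV_L$ | Severini–Egorov theorem | Monotone convergence |
| Uniform convergence of $Q_n$ | Dini's theorem | Not needed |
| Analysis of the update | A level-set lemma, uniform bounds on density ratios between two level sets, and a double integration | Growth of the probability of one open set |
| $V_L=\max_aQ_L$ | A joint limit in the policy and the integrand | Inequality (3) |
| Relative weak convergence | Metrization of the quotient and an adapted Portmanteau theorem | Inequality (3) and the definition |

Russo (2026) studied the same update under the name *success conditioning*. For finite MDPs, Brun and Sun (2026, Proposition 1 and Theorem 1) proved that its values converge to the optimum over the initially supported actions. They bound a product of value ratios by keeping the term of one maximizing action, and then pass through geometric and Cesàro means. That bound needs the action to have positive probability, which typically fails in a continuous action space. Lemma 5.1 covers such spaces and needs no averaging. Their theorem also allows zero rewards and some undiscounted problems, which we do not treat. They give explicit iteration bounds as well, including the upper bound $O(\lambda^n)$ for single-period problems.

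The principle behind Lemma 5.1 is classical. In evolutionary game theory, it shows that a convergent interior trajectory of the replicator dynamics ends at a Nash equilibrium (Nachbar 1990; Hofbauer and Sigmund 2003). Zhang and Mühlenbein (2004) proved global convergence of proportional selection on a continuous domain, which is (1) with a fixed fitness in place of $Q_n$. Lemma 5.1 adapts this kind of growth argument to a fitness that increases with $n$. In finite MDPs, Agarwal et al. (2021) analysed softmax policy gradient by taking monotone limits of the values and then excluding actions with positive limiting advantage.

Our contribution is to show that this principle, applied to one open set and followed by (3), proves the whole compact theorem, including convergence of the policies.

## 8 Conclusion and Future Work

We gave a short proof that exact RWR converges to a global optimum from any initial policy with full support. The values increase, no action can beat their limit, and the remaining gap controls the policies. In finite MDPs, the error has exact order $\lambda^n$. The argument relies on exact monotonic improvement, which sampling and function approximation can destroy. It remains to determine which errors it can tolerate.

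## Appendix A: Existence of a greedy policy

This standard selection fact uses only compactness and the continuity of $Q_L$.

**Lemma A.1.** *The set $\Pi_L$ is nonempty.*

*Proof.* Let $\phi$ be a Peano curve, that is, a continuous map of $[0,1]$ onto a cube containing $\mathcal A$. The set

$$
\{(s,a)\in\mathcal S\times\mathcal A:\ Q_L(s,a)\ge Q_L(s,b)\text{ for all }b\in\mathcal A\}
$$

is compact. Hence $H:=\{(s,t)\in\mathcal S\times[0,1]:\phi(t)\in M(s)\}$ is compact, and its section at each $s$ is nonempty. Put $\tau(s):=\min\{t:(s,t)\in H\}$. Each set $\{\tau\le r\}$ is the projection of the compact set $H\cap\{t\le r\}$, so $\tau$ is Borel. The deterministic policy that plays $\phi(\tau(s))$ belongs to $\Pi_L$. ∎

## Appendix B: Convergence rate in the finite case

*Proof of Corollary 1.* Put

$$
e_n:=\|V^*-V_n\|_\infty,
\qquad
\delta_n:=\max_s\sum_{a\notin M(s)}\pi_n(a|s)\bigl(V^*(s)-Q^*(s,a)\bigr).
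$$

We have $V^*-V_n=(V^*-\pi_nQ^*)+\pi_n(Q^*-Q_n)$. The first term is nonnegative with maximum $\delta_n$, and the second lies in $[0,\gamma e_n]$. Therefore

$$
\delta_n\le e_n\le\frac{\delta_n}{1-\gamma}.
\tag{4}
$$

If $M(s)=\mathcal A$ for all $s$, then $\delta_n=0$ and we are done.

Otherwise, let $\rho(s,a):=Q^*(s,a)/V^*(s)$. By (1) and Theorem 5.1, the ratio $\pi_{n+1}(a|s)/\pi_n(a|s)$ tends to $\rho(s,a)$, which is less than $1$ for $a\notin M(s)$. The ratio test gives $\sum_n\pi_n(a|s)<\infty$ for each such pair. Hence $\sum_ne_n<\infty$ by (4).

Iterating (1) gives

$$
\frac{\pi_n(a|s)}{\rho(s,a)^n}
=\pi_0(a|s)\,
\prod_{i<n}\frac{Q_i(s,a)}{Q^*(s,a)}\Bigg/\prod_{i<n}\frac{V_i(s)}{V^*(s)} .
$$

In each product, the $i$-th factor lies in $(0,1]$ and differs from $1$ by at most $e_i/\min R$. These differences are summable, so both products have positive limits. Thus $\pi_n(a|s)=\Theta(\rho(s,a)^n)$ for every pair $(s,a)$. There are finitely many pairs, so $\delta_n=\Theta(\lambda^n)$, and (4) completes the proof. ∎
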